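\pdfoutput=1
\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}_{\mathrm{S}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OT}{\mathcal{O}_{T}}
\newcommand{\kb}{\mathbf{k}_{\mathrm{b}}}
\newcommand{\vb}{f_{\mathrm{b}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cpl}{^{\mathsf c}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\defeq}{\triangleq}

\begin{document}

\title{\bf Online Growth of Invariant Unions of Balls with\\
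Near-Optimal Memory for Backup Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
A backup control barrier function with memory keeps its prediction horizon short by storing a forward invariant union of balls as its terminal set. We study how many balls this takes in dimension $n\ge2$. We assume a fixed backup controller whose closed loop has a Lipschitz Jacobian, a compact safe set with a uniform exterior ball property, and a backup set whose interior is entered by every safe backup trajectory. The margin of a state is measured by its \emph{power}, which is comparable to the distance to the boundary of the infinite-horizon safe set where that boundary is smooth. We give an online rule that solves one concave maximization per requested state, certifies every requested state of power at least $\theta$, and stores $O(\theta^{-n/2}\log^2(1/\theta))$ balls in total, whatever the sequence of requests. If the infinite-horizon safe set has a Lipschitz boundary, the rule recovers it up to volume $\eps$ with $\eps^{-n/2}$ balls, up to logarithmic factors. Conversely, if the dynamics are $C^2$ and this boundary has a smooth piece outside the backup set that is tangent to the flow and is not osculated by an inscribed ball, then every invariant union needs at least order $\eps^{-n/2}$ balls. It needs order $\eps^{-n}$ if the balls next to the boundary have radius $O(\eps)$.
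\end{abstract}

\section{Introduction}

Control barrier functions \cite{ames2017} enforce safety by keeping the state in an invariant set. Under input bounds such a set is hard to find. Backup control barrier functions (bCBFs) \cite{gurriet2020,chen2021} define one implicitly: a state is accepted if a simulation of a backup controller stays safe and ends in an invariant terminal set. The longer the simulation, the more states are accepted, and the more each control step costs.

Uzun and Da\c{s} \cite{uzun2026} proposed to pay with memory instead. They store chains of balls along backup trajectories, prove that the union of these balls with the backup set is invariant, and use it as a growing terminal set at a fixed horizon. They show that a chain exists along any strictly safe arc that ends in the interior of the backup set or of a stored ball, and their proof uses order $\delta^{-2}$ balls for an arc with clearance $\delta$. They leave two problems open: to bound the size of the stored family, and to find a search that is guaranteed to succeed. Both are part of one question. \emph{How much memory does a short-horizon filter need in order to accept what the infinite-horizon filter accepts, and can that amount be achieved online?}

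Certified trajectories are also stored in funnel trees \cite{tedrake2010} and in learning model predictive control \cite{rosolia2018}. Maximal invariant sets can be approximated offline by sums of squares \cite{oustry2019} or by interval methods \cite{li2016}. Certificates made of balls appear in recurrence-based verification \cite{liu2025,siegelmann2026}, and sample complexity bounds are known for the recovery of reachable sets \cite{liu2026}. We know of no matching upper and lower bounds on the size of an \emph{invariant} approximation. Without invariance, sharp exponents are classical. A convex body in $\R^n$ is approximated to accuracy $\eps$ by a polytope with $O(\eps^{-(n-1)/2})$ facets \cite{dudley1974}, and a semiconvex function of $k$ variables in general needs a maximum of order $\eps^{-k/2}$ quadratics \cite{gaubert2011}. A boundary has $k=n-1$ variables, so both results suggest the exponent $(n-1)/2$.

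In this paper, we show that the exponent for invariant unions of balls is $n/2$ under the conditions below, and that an online rule attains it. All results concern a fixed backup controller and are proved under Assumption~\ref{ass:main}, which asks for a Lipschitz Jacobian, a compact safe set with exterior balls, and arrival of every safe backup trajectory in the interior of the backup set. Our contributions are the following.
\begin{enumerate}
\item We construct invariant chains of \emph{off-center} balls, whose offset from the backup trajectory follows the costate. One concave maximization finds an offset that is optimal up to a constant factor.
\item We give an append rule that serves every request with margin of order $\theta$ and never stores more than $O(\theta^{-n/2}\log^2(1/\theta))$ balls, even for adversarial requests (Theorem~\ref{thm:online}). No smoothness of the infinite-horizon safe set is needed. This settles both problems of \cite{uzun2026} in our setting, with our chains in place of theirs.
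\item We prove a lower bound with the same exponent for every system that has a nondegenerate grazing point (Theorem~\ref{thm:lower}). It covers all invariant unions of balls, including those designed offline.
\end{enumerate}

Several ingredients have precedents. Inner ellipsoids that touch a linear reachable set along adjoint trajectories are due to Kurzhanski and Varaiya \cite{kurzhanski2000}. Envelopes of quadratics underlie max-plus methods \cite{gaubert2011} and nearly optimal patchy feedbacks \cite{ancona2007}. Ball conditions for reachable sets are studied in \cite{cannarsa2006}. Our count adapts the disjoint cells of economic cap coverings \cite{barany1988} to whole orbits of cells.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:links} builds the chains and Section~\ref{sec:online} the append rule. Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusion} the conclusion.

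\section{Preliminaries}\label{sec:prelim}

\emph{Notation:} Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. Any fixed weighted norm, as in \cite{uzun2026}, reduces to it by a linear change of coordinates. We write $B(o,R)$ for a closed ball, $Z\cpl$ for the complement of a set, and $\vol$ for Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the system, including its dimension, but never on $\theta$, $\eps$ or the requests.

\subsection{Backup Control Barrier Functions}

Applying a backup controller $\kb$ to $\dot x=f(x)+g(x)u$ gives
\begin{equation}\label{eq:backup}
\dot x=\vb(x)\defeq f(x)+g(x)\kb(x),
\end{equation}
with flow $\varphi_t$ and sensitivity $\Phi(t,x)\defeq D\varphi_t(x)$. Invariance always means forward invariance under \eqref{eq:backup}. Let $\Cs$ be the safe set. As in \cite{uzun2026}, the backup set is a nonempty compact invariant set $S_0=\{b_0\ge0\}\subseteq\Cs$, where $b_0$ is $C^1$, $\inte S_0=\{b_0>0\}$, and
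\begin{equation}\label{eq:base}
\nabla b_0\cdot\vb\ge-\alpha_0|b_0|\quad\text{wherever }|b_0|<\delta_0,
\end{equation}
for some $\alpha_0\ge0$ and $\delta_0>0$.

A bCBF with horizon $T\ge0$ and terminal set $\cR$ accepts the \emph{operating set}
\[
\OT(\cR)\defeq\{x:\varphi_T(x)\in\cR,\ \varphi_t(x)\in\Cs\ \forall t\in[0,T]\}.
\]
We compare it with the \emph{infinite-horizon safe set}
\[
\Omega\defeq\{x:\varphi_t(x)\in\Cs\ \forall t\ge0\},
\]
and we write $d(x)\defeq\dist(x,\Omega\cpl)$.

\begin{definition}
A \emph{certified region of size $N$} is an invariant subset of $\Cs$ that is the union of $S_0$ and $N$ closed balls.
\end{definition}

The terminal sets of \cite{uzun2026} are certified regions. Every certified region satisfies $\cR\subseteq\OT(\cR)\subseteq\Omega$. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
(i) On $\R^n$, $\|D\vb\|\le\Lambda$ and $D\vb$ is $M$-Lipschitz, with $\Lambda,M>0$.
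(ii) $\Cs$ is compact, and its complement is a union of open balls of one radius $\rho_0\in(0,1]$.
(iii) Every trajectory of \eqref{eq:backup} that stays in $\Cs$ for all $t\ge0$ enters $\inte S_0$.
\end{assumption}

A locally Lipschitz Jacobian is enough for (i), since $\vb$ can be cut off away from $\Cs$. A compact $\Cs$ satisfies (ii) if it is convex, or if it is given by finitely many constraints $h_i\ge0$ whose gradients are locally Lipschitz and nonzero on $\{h_i=0\}$. Condition (iii) makes $\Omega$ the implicit safe set of some finite, possibly long, horizon $L$.

\begin{lemma}\label{lem:finite}
The set $\Omega$ is compact, and there are $L,s_0>0$ with $\Omega=\{x:\varphi_t(x)\in\Cs\ \forall t\in[0,L]\}$ and
\begin{equation}\label{eq:deep}
B(\varphi_t(x),s_0)\subseteq S_0\qquad\forall x\in\Omega,\ \forall t\ge L .
\end{equation}
\end{lemma}

\begin{proof}
The compact sets $\Omega_\ell\defeq\{x:\varphi_t(x)\in\Cs\ \forall t\in[0,\ell]\}$ decrease to $\Omega$. The open sets $\varphi_{-t}(\inte S_0)$ increase with $t$ and cover $\Omega$. Hence one of them, with $t=L'>0$, contains $\Omega$, and therefore contains some $\Omega_\ell$. For $L\defeq\max\{\ell,L'\}$, invariance of $S_0$ gives $\Omega_L=\Omega$. For $t\ge L$, the set $\varphi_t(\Omega)$ lies in the compact subset $\varphi_{L'}(\Omega)$ of $\inte S_0$.
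\end{proof}

\subsection{The Power of a State}

We describe a ball from a point $x$ inside it, by the \emph{offset} $p$ from $x$ to the center and a \emph{height} $a>0$:
\[
B[x,p,a]\defeq\{y:|y-x|^2-2p\cdot(y-x)\le a\}.
\]
Its center is $x+p$ and its squared radius is $a+|p|^2$. It lies in a compact set $Z$ exactly when $a\le\eta_Z(x,p)$, where
\begin{equation}\label{eq:eta}
\begin{aligned}
\eta_Z(x,p)&\defeq\inf_{y\notin Z}\bigl(|y-x|^2-2p\cdot(y-x)\bigr)\\
&=\dist(x+p,Z\cpl)^2-|p|^2 .
\end{aligned}
\end{equation}

\begin{definition}
The \emph{power} of $x$ is $\pi(x)\defeq\sup_p\eta_\Omega(x,p)$.
\end{definition}

For $x\in\Omega$, this is the largest value of $R^2-|x-o|^2$ over the balls $B(o,R)\subseteq\Omega$. It is positive exactly on $\inte\Omega$ and satisfies $d^2\le\pi\le Cd$. Near a point where $\Omega$ has a $C^2$ boundary, inner tangent balls of a fixed radius give $\pi\ge cd$.

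We measure displacements relative to an offset by
\[
G_p(\Delta)\defeq|p\cdot\Delta|+|\Delta|^2 .
\]

\begin{lemma}\label{lem:calc}
Let $Z$ be compact.
\begin{enumerate}
\item[(a)] The function $\eta_Z(x,\cdot)$ is concave, and $\eta_Z(x,\zeta p)\ge\zeta\,\eta_Z(x,p)$ for $\zeta\in[0,1]$.
\item[(b)] $\eta_Z(x+\Delta,\tfrac p2+v)\ge\tfrac12\eta_Z(x,p)-2G_p(\Delta)-3|v|^2$.
\item[(c)] Let $\psi$ be a diffeomorphism of $\R^n$ such that $K\ge1$ bounds $\|D\psi\|$, $\|(D\psi)^{-1}\|$ and the Lipschitz constant of $D\psi$. Let $|p|\le1$, $p'\defeq D\psi(x)^{-\top}p$, $\Delta\defeq y-x$ and $\Delta'\defeq\psi(y)-\psi(x)$. Then $G_{p'}(\Delta')\le2K^2G_p(\Delta)$. For $0<\zeta\le K^{-2}(1+K^2)^{-1}$,
\begin{equation}\label{eq:transport}
|\Delta'|^2-2\zeta p'\cdot\Delta'\ge\zeta\bigl(|\Delta|^2-2p\cdot\Delta\bigr),
\end{equation}
and hence $\eta_{\psi(Z)}(\psi(x),\zeta p')\ge\zeta\,\eta_Z(x,p)$.
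\end{enumerate}
\end{lemma}

\begin{proof}
In $p$, \eqref{eq:eta} is an infimum of affine functions, and $\eta_Z(x,0)\ge0$. This gives (a). For (b), put $e\defeq y-x$. The expression minimized on the left side equals
\[
\tfrac12(|e|^2-2p\cdot e)+\bigl[\tfrac12|e|^2-2(\Delta+v)\cdot e\bigr]+|\Delta|^2+(p+2v)\cdot\Delta .
\]
The bracket is at least $-2|\Delta+v|^2$, and $2v\cdot\Delta\le|v|^2+|\Delta|^2$ gives the claim. Part (c) follows from $|p'\cdot\Delta'-p\cdot\Delta|\le K^2|\Delta|^2/2$ and $|\Delta|/K\le|\Delta'|\le K|\Delta|$.
\end{proof}

By Assumption~\ref{ass:main}(i) and Gronwall's inequality, part (c) applies to all $\varphi_t$ with $|t|\le2L$, with one constant $K$. The set $\Omega$ may have edges and cusps. The next lemma collects the regularity that it always has.

\begin{lemma}\label{lem:ext}
There is $\rho\in(0,\rho_0]$ such that, for $Z=\Cs$ and for $Z=\Omega$, the set $Z\cpl$ is the union of the open balls of radius $\rho$ centered in $W_Z\defeq\{w:\dist(w,Z)\ge\rho\}$. Let $x\in Z$, $\delta\defeq\dist(x,Z\cpl)$, $|p|\le\rho$ and $\eta_Z(x,p)\ge0$.
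\begin{enumerate}
\item[(a)] $\eta_Z(x,p/2)\ge(|p|+\delta)\delta/16$.
\item[(b)] For every $w\in W_Z$, with $\nu\defeq(x-w)/|x-w|$,
\[
\bigl|p-|p|\nu\bigr|^2\le4|p|\,(|x-w|-\rho).
\]
\item[(c)] If $w\in W_Z$ is nearest to $x$, $a>0$, and $G_p(\Delta)\le a$, then
\[
|x+\Delta-w|-\rho\le2\delta+3a/\max\{|p|,\sqrt a\}.
\]
\end{enumerate}
Moreover, for all $s>0$,
\begin{equation}\label{eq:layer}
\vol\{x\in\Omega:d(x)\le s\}\le Cs .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ext}.
\end{proof}

\section{Certified Terminal Sets}\label{sec:links}

A ball in $\Omega$ that is centered at $x$ has radius at most $d(x)$. A ball that holds $x$ just inside its surface can be much larger. To carry such a ball along the flow, its tangent plane near $x$ has to move with the flow, so the offset must follow the costate.

\subsection{Off-Center Balls along Backup Trajectories}

Set $\kappa\defeq2\Lambda+M$ and $r_0\defeq e^{-(\kappa+\Lambda)L}\min\{\rho,s_0/4\}$. For a state $x$, an offset $|p|\le r_0$ and $t\in[-L,L]$, define
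\begin{align*}
x(t)&\defeq\varphi_t(x),\qquad P(t)\defeq e^{\kappa t}\Phi(t,x)^{-\top}p,\\
\beta_t(y)&\defeq e^{-\kappa t}\bigl(2P(t)\cdot(y-x(t))-|y-x(t)|^2\bigr).
\end{align*}
Then $|P(t)|\le\min\{\rho,s_0/4\}\le1$ and $\dot P=\kappa P-D\vb(x(t))^\top P$. If $y(t)$ is another solution of \eqref{eq:backup} and $\Delta\defeq y(t)-x(t)$, Assumption~\ref{ass:main}(i) gives
\[
\tfrac{d}{dt}\bigl(2P\cdot\Delta-|\Delta|^2\bigr)\ge2\kappa P\cdot\Delta-(M|P|+2\Lambda)|\Delta|^2 .
\]
By the choice of $\kappa$, it follows that
\begin{equation}\label{eq:sub}
\partial_t\beta_t(y)+\nabla\beta_t(y)\cdot\vb(y)\ge0\qquad\forall y\in\R^n .
\end{equation}
Thus, for a constant $m>0$, the flow maps each of the balls $\{\beta_t+m\ge0\}=B[x(t),P(t),e^{\kappa t}m]$ into the later ones. Lemma~\ref{lem:calc}(c) also gives, for $t,\tau\in[-L,L]$ and all $y$,
\begin{equation}\label{eq:gauge}
G_{P(\tau)}\bigl(\varphi_{\tau-t}(y)-x(\tau)\bigr)\le C\,G_{P(t)}\bigl(y-x(t)\bigr).
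\end{equation}

These balls are safe from time $t$ on, and end in $S_0$, exactly when $m$ is at most the \emph{capacity}
\begin{equation}\label{eq:cap}
\begin{aligned}
A(t;x,p)\defeq\min\Bigl\{&\min_{\tau\in[t,L]}e^{-\kappa\tau}\eta_{\Cs}(x(\tau),P(\tau)),\\
&\ e^{-\kappa L}\eta_{S_0}(x(L),P(L))\Bigr\}.
\end{aligned}
\end{equation}
It is computed from one backup trajectory, its sensitivity, and distances to the complements of $\Cs$ and $S_0$. It is bounded above, continuous, and nondecreasing in $t$. Since $P(\tau)$ is linear in $p$, Lemma~\ref{lem:calc}(a) shows that it is concave in $p$ and that
\begin{equation}\label{eq:scale}
A(t;x,\zeta p)\ge\zeta A(t;x,p)\qquad\forall\zeta\in[0,1].
\end{equation}
Although \eqref{eq:cap} does not refer to $\Omega$, it determines the power up to a constant factor.

\begin{lemma}\label{lem:cap}
There is $c_1\in(0,1]$ such that the following hold for $|p|\le r_0$.
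\begin{enumerate}
\item[(a)] If $A(t;x,p)>0$, then $\eta_\Omega(x(t),P(t))\ge e^{\kappa t}A(t;x,p)$.
\item[(b)] If $x\in\Omega$, $t\in[-L,0]$ and $\eta_\Omega(x(t),P(t))\ge0$, then $A(t;x,c_1p)\ge c\,\eta_\Omega(x(t),P(t))$.
\end{enumerate}
Consequently, for all $x\in\R^n$,
\begin{equation}\label{eq:search}
c\,\pi(x)\le\max_{|p|\le r_0}A(0;x,p)\le\pi(x).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

\subsection{Links and Invariance}

We now keep only finitely many of the moving balls. Let $t_0\in[-L,0]$, write $A(t)\defeq A(t;x,p)$, and suppose that $A(t_0)>0$. Then $x(t)\in\Cs$ on $[t_0,L]$. On this interval $x$, $P$, $\dot x$ and $\dot P$ are bounded and Lipschitz, uniformly in $(x,p,t_0)$. We can therefore fix one constant $\Gamma>0$ such that $t\mapsto\partial_t\beta_t(y)$ is $\Gamma$-Lipschitz on $[t_0,L]$ whenever $\dist(y,\Cs)\le1$.

\begin{definition}\label{def:link}
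Starting from $t_0$ and $m_0\defeq A(t_0)/2$, let
\begin{equation}\label{eq:steps}
\begin{aligned}
t_{l+1}&\defeq\min\{L,\ t_l+A(t_l)/(8\Gamma L)\},\\
m_{l+1}&\defeq m_l+\Gamma(t_{l+1}-t_l)^2,
\end{aligned}
\end{equation}
until $t_N=L$, and put $q_l\defeq\beta_{t_l}+m_l$. The \emph{link} of $(x,p,t_0)$ consists of the balls $\{q_l\ge0\}$, $l=0,\dots,N$.
\end{definition}

The second line of \eqref{eq:steps} replaces the exposure condition of \cite{uzun2026}. The first line lengthens the steps as the trajectory gains margin.

\begin{lemma}\label{lem:link}
The balls of a link lie in $\Omega$, and the last one lies in $\inte S_0$. For $l<N$ and $\dist(y,\Cs)\le1$,
\begin{equation}\label{eq:exposure}
q_l(y)\ge q_{l+1}(y)\ \Longrightarrow\ \nabla q_l(y)\cdot\vb(y)>0 .
\end{equation}
The union of the balls with $S_0$ is invariant and contains $x$. Finally,
\begin{equation}\label{eq:length}
N+1\le C\log\Bigl(2+\frac1{A(t_0)}\Bigr)+C\int_{t_0}^L\frac{dt}{A(t)} .
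\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:link}.
\end{proof}

\subsection{Use in the Safety Filter}

These links can be used in the quadratic program of \cite{uzun2026}. Multiply the functions $q_l$ of each link by a positive weight so small that the last one is at most $b_0$ near its ball. This is possible because that ball lies in $\{b_0>0\}$. Let $H$ be the maximum of $b_0$ and all the weighted functions, so that the certified region is $\{H\ge0\}$.

Let $-\delta<H(y)<\delta_0$, with $\delta\in(0,\delta_0]$ small. Either $b_0$ attains the maximum at $y$ and \eqref{eq:base} applies, or a function with $l<N$ attains it and \eqref{eq:exposure} applies. In both cases some active function has derivative at least $-\alpha_0|H(y)|$ along $\vb$. This is the conclusion of \cite[Lemma~3]{uzun2026}. The proofs of \cite[Theorem~3 and Corollary~1]{uzun2026} use the stored $C^1$ functions only through this inequality, the fact that $\{H\ge0\}$ is a compact subset of $\Cs$, and the growth of $H$ under appends. For safe sets given by $C^1$ constraints as in that paper, its filter therefore remains feasible at every state and keeps the state in the operating set while our links are appended. The results below do not depend on the choice of filter.

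\section{Online Growth}\label{sec:online}

A \emph{demand} is a state that the filter would like to have in its terminal set. In \cite{uzun2026}, demands are endpoints of backup predictions along the nominal motion. We allow an arbitrary sequence, in which each demand may depend on everything stored so far.

\subsection{The Append Rule}

The rule has a tolerance $\theta\in(0,1/2]$ and a fixed shrink factor $\lambda\in(0,1)$. It starts from $\cR=S_0$ and ignores demands that already lie in $\cR$. For any other demand $x$, it takes three steps.
\begin{enumerate}
\item \emph{Search.} Maximize the concave function $A(0;x,\cdot)$ over $|p|\le r_0$ to within a factor of two. Let $p$ be the result and $a\defeq A(0;x,p)$. Discard $x$ if $a<\theta$, and \emph{accept} it otherwise.
\item \emph{Extend backward.} Let $\bar t$ be the smallest $t\in[-L,0]$ with $A(t;x,\lambda p)\ge\lambda^2a$.
\item \emph{Append.} Add the link of $(x,\lambda p/2,\bar t)$ to $\cR$.
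\end{enumerate}
By \eqref{eq:scale}, the time $\bar t$ exists and
\begin{equation}\label{eq:start}
A(\bar t;x,\lambda p/2)\ge\lambda^2a/2,
\end{equation}
so the link is defined. The backward extension protects against demands that move slowly upstream along one trajectory, each of which would otherwise require a new link.

\begin{theorem}\label{thm:online}
Suppose Assumption~\ref{ass:main} holds, and fix a sufficiently small $\lambda>0$, depending only on the system. There is $C$ such that the following hold for every $\theta\in(0,1/2]$ and every finite or infinite sequence of demands.
\begin{enumerate}
\item[(i)] The set $\cR$ is a certified region at all times.
\item[(ii)] Every demand with $\pi(x)\ge C\theta$ lies in $\cR$ once it has been processed. An accepted demand $x$ adds at most $C/\pi(x)$ balls.
\item[(iii)] At most $C\theta^{-(n-1)/2}\log(1/\theta)$ demands are ever accepted, and the size of $\cR$ never exceeds
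\[
C\,\theta^{-n/2}\log^2(1/\theta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:online}.
\end{proof}

The size bound is smaller, by almost a factor $\theta^{-1/2}$, than the bound on the number of links times the bound on their length. The proof attaches a thin cell to each accepted demand and shows that cells of the same shape have disjoint orbits. A link is expensive only while its cell is close to $\partial\Omega$, and \eqref{eq:layer} limits the total time that the cells can spend there.

\subsection{The Volume Left Uncovered}

Theorem~\ref{thm:online} leaves out only states of small power. To bound their volume, we must exclude cusps. We say that $\Omega$ has a \emph{Lipschitz boundary} if, near each boundary point and in suitable orthonormal coordinates, it is the epigraph of a Lipschitz function. Edges and corners are allowed.

\begin{lemma}\label{lem:volume}
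If $\Omega$ has a Lipschitz boundary, then for $\theta\in(0,1/2]$,
\[
\vol\{x\in\Omega:\pi(x)<\theta\}\le C\theta\log(1/\theta).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:volume}.
\end{proof}

\section{A Lower Bound on Memory}\label{sec:lower}

The expensive part of $\partial\Omega$ consists of trajectories that will later touch the unsafe set without entering it. The flow is tangent to $\partial\Omega$ there.

\begin{definition}\label{def:graze}
A point $y_0\in\partial\Omega\setminus S_0$ is a \emph{grazing point} if, near $y_0$, the field $\vb$ is $C^2$, the set $\Omega$ is one side of a $C^2$ hypersurface, and $\vb$ is tangent to that hypersurface. Let $k_{\max}$ be the largest principal curvature at $y_0$, with the sign that is positive for a ball. The point is \emph{nondegenerate} if $Rk_{\max}<1$ for every ball $B(o,R)\subseteq\Omega$ that contains $y_0$.
\end{definition}

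Such balls always satisfy $Rk_{\max}\le1$, so nondegeneracy only excludes an inscribed ball with second-order contact. It holds whenever the boundary is flat or concave at $y_0$. Note also that $\vb(y_0)\ne0$ by Assumption~\ref{ass:main}(iii).

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass:main} holds, and let $U$ be a neighborhood of a nondegenerate grazing point. There are $c,C,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, and let $\cR$ be a certified region of size $N$ with
\[
\vol\bigl((\Omega\cap U)\setminus\cR\bigr)\le\eps .
\]
If the balls of $\cR$ that come within distance $C\eps$ of $\partial\Omega$ have radii at most $r$, then
\[
N\ge c\,(r\eps)^{-n/2}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The choice $r=\diam\Omega$ is always allowed and gives $N\ge c\eps^{-n/2}$. The reason is as follows. A large ball stays within $\eps$ of the boundary over a distance of order $\sqrt\eps$ in each of the $n-1$ tangent directions. Along the flow, however, an invariant region can only move toward $\partial\Omega$, and by at most $\eps$ in total. This forces a new ball after every distance of order $\eps$ in that direction. The count is thus $\eps^{-1}\eps^{-(n-2)/2}$.

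If the balls next to the boundary are centered within $O(\eps)$ of it, then $r=O(\eps)$ and $N\ge c\eps^{-n}$. Up to logarithms, the append rule needs the square root of that number.

Let $N_T(\eps)$ be the least size of a certified region with $\vol(\Omega\setminus\OT(\cR))\le\eps$.

\begin{corollary}\label{cor:main}
Suppose Assumption~\ref{ass:main} holds. For sufficiently small $\eps$ and $\theta$, the following hold.
\begin{enumerate}
\item[(a)] If $\Omega$ has a Lipschitz boundary, then for every $T\ge0$,
\[
N_T(\eps)\le C\eps^{-n/2}\log^{n/2+2}(1/\eps).
\]
\item[(b)] If some nondegenerate grazing point has a neighborhood $U$ with $\varphi_{-T}(\Omega\cap U)\subseteq\Omega$, then $N_T(\eps)\ge c\,\eps^{-n/2}$, where $c$ may depend on $T$.
\item[(c)] If there is a nondegenerate grazing point, every certified region that contains $\{\pi\ge\theta\}$ has size at least $c\,\theta^{-n/2}$.
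\end{enumerate}
\end{corollary}

\begin{proof}
For (a), present to the rule any uncovered state with $\pi\ge C\theta$, and repeat. By Theorem~\ref{thm:online}, this ends with all such states in $\cR\subseteq\OT(\cR)$. Now take $\theta=c\eps/\log(1/\eps)$ and use Lemma~\ref{lem:volume}. For (b), the set $\Omega\setminus\OT(\cR)$ contains $\varphi_{-T}((\Omega\cap U)\setminus\cR)$, so $\vol((\Omega\cap U)\setminus\cR)\le e^{n\Lambda T}\eps$. For (c), we have $\pi\ge cd$ on a small $U$, so \eqref{eq:layer} gives $\vol((\Omega\cap U)\setminus\cR)\le C\theta$. In both cases Theorem~\ref{thm:lower} applies.
\end{proof}

The inclusion in (b) says that the grazing surface extends upstream for time $T$, so that the prediction does not see past it. It is automatic for $T=0$. By (c), for every system with a nondegenerate grazing point, the online rule stays within a factor $O(\log^2(1/\theta))$ of the smallest certified region that contains all the states it promises to serve.

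\section{Obstacle Avoidance Example}\label{sec:example}

All hypotheses hold in a basic avoidance problem, in every dimension $n\ge2$. Let $\dot x=u$ and
\[
\Cs=\{x:|x|\le R_1,\ |x-o|\ge1\},\qquad |o|=2,\quad R_1>3 .
\]
Take $S_0=B(0,1/2)$, and let the input bounds permit $\kb(x)=-x$ near $\Cs$. Assumption~\ref{ass:main} holds with $\vb(x)=-x$.

The set $\Omega$ is $B(0,R_1)$ with the open convex shadow $\bigcup_{t\ge1}t\inte B(o,1)$ removed. At distances above $\sqrt3$ from the origin, the shadow is bounded by a circular cone. The cone meets the outer sphere at a right angle, so $\Omega$ has a Lipschitz boundary.

Let $y_0$ be a point of the cone with $|y_0|=2$. The flow is tangent to the cone, and $\Omega$ lies on its outer side, so $k_{\max}=0$. Hence $y_0$ is a nondegenerate grazing point. The inclusion in Corollary~\ref{cor:main}(b) holds whenever $2e^T<R_1$. For each such horizon,
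\[
\lim_{\eps\to0}\frac{\log N_T(\eps)}{\log(1/\eps)}=\frac n2 .
\]
For $n=6$, the exponent is $3$, whereas it is at least $6$ if the balls next to the boundary have radius $O(\eps)$.

\section{Conclusion}\label{sec:conclusion}

We gave an append rule for bCBFs with memory that has a guaranteed concave search and stores $\theta^{-n/2}$ balls, up to a squared logarithm, for any sequence of demands. For systems with a nondegenerate grazing point, no invariant union of balls achieves a smaller exponent.

The analysis assumes exact evaluation of the flow, its sensitivity and the distances in \eqref{eq:cap}. Its constants grow exponentially with $L$ and $n$, and we have not tested the rule numerically. The lower bound concerns invariant unions of balls under a given backup controller. It does not cover other shapes or terminal sets that are not invariant. Whether the logarithmic factors are necessary remains open.

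\appendix

\subsection{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

\begin{proof}
Let $y\notin\Omega$. By Lemma~\ref{lem:finite}, $\bar y\defeq\varphi_t(y)\notin\Cs$ for some $t\in[0,L]$. So the interior of some ball $B[\bar y,p,a]$, with $a>0$ and $a+|p|^2=\rho_0^2$, misses $\Cs$. Apply \eqref{eq:transport} at $\bar y$ with $\psi=\varphi_{-t}$ and $\zeta=K^{-2}(1+K^2)^{-1}$. It shows that $\varphi_t$ maps the interior of $B[y,\zeta p',\zeta a]$ into the interior of $B[\bar y,p,a]$. The former open ball therefore misses $\Omega$. It contains $y$, and its squared radius is $\zeta a+\zeta^2|p'|^2\ge c\rho_0^2$. An open ball is a union of open balls of any smaller radius, so the first claim follows. In particular,
\[
\dist(x,Z\cpl)=\dist(x,W_Z)-\rho\qquad\forall x\in Z .
\]

Under the hypotheses on $x$ and $p$, every $w\in W_Z$ satisfies
\begin{equation}\label{eq:two}
|x-w|\ge\rho+\delta,\qquad|x+p-w|\ge\rho+|p| .
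\end{equation}

(a) By the parallelogram law, \eqref{eq:two} and $|p|\le\rho$,
\begin{align*}
|x+\tfrac p2-w|^2&\ge\tfrac12(\rho+\delta)^2+\tfrac12(\rho+|p|)^2-\tfrac14|p|^2\\
&\ge\bigl(\rho+\tfrac12|p|+\tfrac14\delta\bigr)^2 .
\end{align*}
Hence $\dist(x+p/2,Z\cpl)\ge|p|/2+\delta/4$, and \eqref{eq:eta} gives the claim.

(b) Put $h\defeq|x-w|-\rho\ge0$. Squaring the second inequality of \eqref{eq:two} gives
\[
2(\rho+h)(|p|-\nu\cdot p)\le2\rho h+h^2+2h|p|\le4h(\rho+h).
\]
Now use $|p-|p|\nu|^2=2|p|(|p|-\nu\cdot p)$.

(c) Here $|x-w|=\rho+\delta$ and $|\Delta|\le\sqrt a$. If $|p|\le\sqrt a$, the triangle inequality suffices. Otherwise (b) gives
\[
|p|\,\nu\cdot\Delta\le a+2\sqrt{|p|\delta a}\le2a+|p|\delta .
\]
The claim follows from $|x+\Delta-w|\le|x-w|+\nu\cdot\Delta+|\Delta|^2/(2\rho)$ and $|p|\le\rho$.

For \eqref{eq:layer}, let $W'\defeq\{w:\dist(w,\Omega)=\rho\}$ and $V(t)\defeq\vol\{\dist(\cdot,W')<t\}$. Then $V(\zeta\rho)\le\zeta^nV(\rho)$ for $\zeta\ge1$, as in \cite{kneser1951}. Indeed, for a finite set of centers this holds in each Voronoi cell, by scaling about its center. The general case follows by exhausting a countable dense subset of $W'$. A point of $W_\Omega$ nearest to $x\in\Omega$ lies in $W'$. Therefore
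\[
\vol\{x\in\Omega:d(x)<s\}\le\bigl((1+s/\rho)^n-1\bigr)V(\rho).
\]
This proves \eqref{eq:layer} for $s\le\rho$, and boundedness of $\Omega$ gives the rest.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cap}}\label{app:cap}

\begin{proof}
(a) Let $m\defeq A(t;x,p)$ and $\beta_t(y)+m\ge0$. By \eqref{eq:sub}, $\varphi_{\tau-t}(y)\in B[x(\tau),P(\tau),e^{\kappa\tau}m]$ for $\tau\in[t,L]$. These balls lie in $\Cs$, and the last lies in $S_0$. Hence $y\in\Omega$, that is, $B[x(t),P(t),e^{\kappa t}m]\subseteq\Omega$.

(b) Put $c_1\defeq e^{-2\kappa L}K^{-2}(1+K^2)^{-1}$ and $\bar\eta\defeq\eta_\Omega(x(t),P(t))$. For $\tau\in[t,L]$, apply Lemma~\ref{lem:calc}(c) with $\psi=\varphi_{\tau-t}$ and $\zeta=c_1e^{\kappa(\tau-t)}$. Since $\psi(\Omega)\subseteq\Cs$,
\[
e^{-\kappa\tau}\eta_{\Cs}(x(\tau),c_1P(\tau))\ge c_1e^{-\kappa t}\bar\eta\ge c_1\bar\eta .
\]
By \eqref{eq:deep},
\begin{equation}\label{eq:terminal}
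\eta_{S_0}(x(L),v)\ge s_0^2/2\qquad\text{if }x\in\Omega,\ |v|\le s_0/4 .
\end{equation}
As $\bar\eta\le(\diam\Omega)^2$, the terminal term of \eqref{eq:cap} is also at least $c\bar\eta$.

In \eqref{eq:search}, both the maximum and $\pi(x)$ are nonnegative, as $p=0$ shows. The upper bound follows from (a). If $\eta_\Omega(x,p)>0$, then $x$ and $x+p$ lie in $\Omega$, so $|p|\le\diam\Omega$. Scale $p$ by $\min\{1,r_0/\diam\Omega\}$ using Lemma~\ref{lem:calc}(a), and apply (b) with $t=0$. This gives the lower bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:link}}\label{app:link}

\begin{proof}
The function $A$ is nondecreasing, and the steps sum to at most $2L$. Hence \eqref{eq:steps} gives
\[
0<m_l\le\tfrac12A(t_0)+2L\cdot\frac{A(t_l)}{8L}\le\tfrac34A(t_l).
\]
The balls thus lie in $\Omega$ by Lemma~\ref{lem:cap}(a). By \eqref{eq:cap}, the last ball is strictly smaller than a concentric ball in $S_0$.

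Let $h\defeq t_{l+1}-t_l$ and $q_l(y)\ge q_{l+1}(y)$. By \eqref{eq:steps} and the choice of $\Gamma$,
\[
-\Gamma h^2\ge\beta_{t_{l+1}}(y)-\beta_{t_l}(y)\ge h\,\partial_t\beta_{t_l}(y)-\tfrac12\Gamma h^2 .
\]
So $\partial_t\beta_{t_l}(y)\le-\Gamma h/2$, and \eqref{eq:sub} gives \eqref{eq:exposure}.

Suppose a trajectory leaves the closed union of $S_0$ and the balls. Then it passes through a point $y$ of the union and lies outside the union for a time interval immediately afterward. As $S_0$ is invariant, $y\notin S_0$. Choose $l$ to maximize $q_l(y)$. Then $q_l(y)\ge0$ and $l<N$. By \eqref{eq:exposure}, the trajectory remains in $\{q_l\ge0\}$ for a positive time, a contradiction. So the union is invariant. It contains $x(t_0)$, because $q_0(x(t_0))=m_0>0$, and hence it contains $x$.

For \eqref{eq:length}, consider the intervals $I_k\defeq\{t\in[t_0,L]:2^k\le A(t)<2^{k+1}\}$. The times $t_l<L$ in $I_k$ are at least $2^k/(8\Gamma L)$ apart. Their number is thus at most $1+16\Gamma L\int_{I_k}dt/A(t)$. Since $A$ is bounded above, at most $C\log(2+1/A(t_0))$ of these intervals are nonempty.
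\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}

\begin{proof}
A union of invariant sets is invariant, so Lemma~\ref{lem:link} gives (i). By \eqref{eq:search}, the search returns $a\ge c\pi(x)$. With Lemma~\ref{lem:link} and \eqref{eq:start}, this gives (ii).

We prove (iii) in four steps. In Steps 1 and 2, the constants $c$ and $C$ do not depend on $\lambda$, and $\lambda$ is taken small relative to them.

\emph{Step 1: Classes and cells.} Number the accepted demands $x_j$ in their order of arrival, and let $p_j$, $a_j$ and $\bar t_j$ be their data. Let $x_j(t)$ and $P_j(t)$ be the paths of $(x_j,p_j)$. Lemma~\ref{lem:cap}(a) and the definition of $\bar t_j$ give
\begin{align}
\eta_\Omega(x_j(t),P_j(t))&\ge a_j,&&t\in[0,L],\label{eq:fwd}\\
\eta_\Omega(x_j(t),\lambda P_j(t))&\ge e^{-\kappa L}\lambda^2a_j,&&t\in[\bar t_j,L].\label{eq:bwd}
\end{align}
In particular $x_j\in\Omega\setminus S_0$. By Lemma~\ref{lem:ext}(a) and \eqref{eq:search},
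\begin{equation}\label{eq:tight}
(|p_j|+d(x_j))\,d(x_j)\le16\,\pi(x_j)\le Ca_j .
\end{equation}

Let $a$ be the power of two with $a\le a_j<2a$. If $|p_j|\le\sqrt a$, put $j$ in the \emph{round class} of $a$, and set $r\defeq\sqrt a$. Otherwise put $j$ in the \emph{flat class} $(a,r)$, where $r=2^k\sqrt a$, $k\ge0$ is an integer, and $r<|p_j|\le2r$. We have $\theta/2<a\le C$ and $r\le C$, and each $a$ has at most $C\log(2+1/a)$ classes.

Fix one class. For $j$ in it, define the \emph{cell}
\[
D_j\defeq\{y:G_{p_j}(y-x_j)\le\lambda^6a\}.
\]
By \eqref{eq:gauge}, for $|t|\le L$,
\begin{equation}\label{eq:cell}
G_{P_j(t)}(y-x_j(t))\le C\lambda^6a\qquad\forall y\in\varphi_t(D_j).
\end{equation}
For small $\lambda$, comparison with \eqref{eq:bwd} shows that
\begin{equation}\label{eq:inside}
\varphi_t(D_j)\subseteq\Omega\qquad\forall t\in[\bar t_j,L].
\end{equation}
By \eqref{eq:tight}, $d(x_j)\le Ca/r$. If $w_j\in W_\Omega$ is nearest to $x_j$, Lemma~\ref{lem:ext}(c) then gives
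\begin{equation}\label{eq:hug}
d(y)\le|y-w_j|-\rho\le Ca/r\qquad\forall y\in D_j .
\end{equation}

\emph{Step 2: Cells of one class have disjoint orbits.} Suppose that $i<j$ are in the class, $z_i\in D_i$, and $z_j\defeq\varphi_s(z_i)\in D_j$ for some $s\in\R$. We show that link $i$ and $S_0$ already cover $x_j$, which contradicts the acceptance of $x_j$.

For small $\lambda$, each cell lies within distance $s_0$ of its demand. Since $z_i,z_j\in\Omega$ and $x_i,x_j\notin S_0$, \eqref{eq:deep} forces $|s|<L$. Put $x'\defeq x_i(s)$, $p'\defeq P_i(s)$ and $\Delta\defeq x'-x_j$. By \eqref{eq:cell},
\begin{equation}\label{eq:both}
G_{p'}(z_j-x')+G_{p_j}(z_j-x_j)\le C\lambda^6a ,
\end{equation}
and so $|\Delta|\le C\lambda^3\sqrt a$.

We first claim that the two offsets are aligned:
\begin{equation}\label{eq:align}
p'=\mu p_j+v,\qquad c\le\mu\le C,\quad|v|\le C\sqrt a .
\end{equation}
In a round class, take $\mu=1$. In a flat class, we compare the offsets at the downstream cell. Let $(k,m)\defeq(i,j)$ if $s\ge0$, and $(k,m)\defeq(j,i)$ otherwise. With $\sigma\defeq|s|$, we have $z_m=\varphi_\sigma(z_k)$. By \eqref{eq:fwd}, \eqref{eq:cell} and Lemma~\ref{lem:calc}(b), for small $\lambda$,
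\[
\eta_\Omega(z_m,\tfrac12p_m)\ge0,\qquad\eta_\Omega(z_m,\tfrac12P_k(\sigma))\ge0 .
\]
Both offsets have norm between $cr$ and $Cr$. Apply Lemma~\ref{lem:ext}(b) to both at $z_m$, with the same center $w_m$, and use \eqref{eq:hug}. Each offset then lies within $C\sqrt a$ of its norm times one common unit vector. Hence
\[
|P_k(\sigma)-\tilde\mu p_m|\le C\sqrt a,\qquad\tilde\mu\defeq|P_k(\sigma)|/|p_m|\in[c,C].
\]
For $s\ge0$ this is \eqref{eq:align}. For $s<0$ it says that $p_i$ is within $C\sqrt a$ of $\tilde\mu^{-1}e^{\kappa\sigma}\Phi(\sigma,x_j)^{-\top}p_j$. In that case $p'=e^{-\kappa\sigma}\Phi(\sigma,x')^\top p_i$ and $\|\Phi(\sigma,x')-\Phi(\sigma,x_j)\|\le C|\Delta|$. So \eqref{eq:align} holds with $\mu=\tilde\mu^{-1}$.

Write $\Delta=(z_j-x_j)-(z_j-x')$, and use $p_j=(p'-v)/\mu$ on the second term. Then \eqref{eq:both} gives $|p_j\cdot\Delta|\le C\lambda^3a$. With \eqref{eq:align},
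\begin{equation}\label{eq:close}
G_{p_j}(\Delta)+G_{p'}(\Delta)\le C\lambda^3a .
\end{equation}

Next we show that $\bar t_i\le s$. This is clear if $s\ge0$, so let $s<0$. For small $\lambda$, both $\lambda/c_1$ and $\zeta\defeq2\lambda\mu/c_1$ are at most one, and
\[
(\lambda/c_1)p'=\tfrac12\zeta p_j+(\lambda/c_1)v .
\]
By Lemma~\ref{lem:calc}(a) and (b), \eqref{eq:fwd} and \eqref{eq:close},
\[
\eta_\Omega\bigl(x',(\lambda/c_1)p'\bigr)\ge\tfrac12\zeta a-C\lambda^3a-C\lambda^2a\ge c\lambda a .
\]
Lemma~\ref{lem:cap}(b) now gives $A(s;x_i,\lambda p_i)\ge c\lambda a\ge\lambda^2a_i$ for small $\lambda$. Thus $\bar t_i\le s$.

Finally, let $y\defeq\varphi_{\bar t_i-s}(x_j)$. By \eqref{eq:gauge} and \eqref{eq:close}, $G_{P_i(\bar t_i)}(y-x_i(\bar t_i))\le C\lambda^3a$. By \eqref{eq:start}, the first function of link $i$ satisfies
\[
q_0(y)\ge\tfrac14\lambda^2a-C\lambda^3a\ge0
\]
for small $\lambda$. So $y$ lies in the first ball of link $i$. By invariance, $x_j=\varphi_{s-\bar t_i}(y)$ was already in $\cR$ when it arrived. This is the desired contradiction.

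From now on $\lambda$ is fixed, and constants may depend on it.

\emph{Step 3: A link is expensive only near $\partial\Omega$.} Let $A_j(t)\defeq A(t;x_j,\lambda p_j/2)$ be the capacity of link $j$. We claim that
\begin{equation}\label{eq:cost}
a+r\,d(y)\le CA_j(t)\quad\forall t\in[\bar t_j,L],\ y\in\varphi_t(D_j).
\end{equation}
Put $\delta\defeq d(x_j(t))$. By \eqref{eq:bwd}, \eqref{eq:cell} and \eqref{eq:inside}, Lemma~\ref{lem:ext}(c) applies with the offset $\lambda P_j(t)$ and gives $d(y)\le2\delta+Ca/r$. It remains to show that $a+r\delta\le CA_j(t)$.

Let $\tau\in[t,L]$. The image of $B(x_j(t),\delta)\subseteq\Omega$ under $\varphi_{\tau-t}$ lies in $\Cs$ and contains $B(x_j(\tau),c\delta)$. Also $\eta_{\Cs}(x_j(\tau),\lambda P_j(\tau))\ge0$, by the definition of $\bar t_j$. So Lemma~\ref{lem:ext}(a) for $Z=\Cs$ gives
\[
\eta_{\Cs}\bigl(x_j(\tau),\tfrac12\lambda P_j(\tau)\bigr)\ge c(|p_j|+\delta)\delta .
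\]
The terminal term obeys the same bound by \eqref{eq:terminal}. Together with \eqref{eq:start}, this yields $A_j(t)\ge c(a+|p_j|\delta+\delta^2)$. In a flat class $r\le|p_j|$, and in a round class $r\delta\le a+\delta^2$. This proves \eqref{eq:cost}.

\emph{Step 4: Counting.} The cell $D_j$ contains the intersection of a ball of radius $c\sqrt a$ with a central slab of width $ca/r$. Hence, for $|t|\le L$,
\begin{equation}\label{eq:cellvol}
\vol\varphi_t(D_j)\ge c\,a^{(n+1)/2}/r .
\end{equation}
The cells are disjoint by Step 2. By \eqref{eq:hug} and \eqref{eq:layer}, the class therefore has at most $Ca^{-(n-1)/2}$ members.

We next show that, for every $y$,
\begin{equation}\label{eq:occupation}
\sum_j\operatorname{meas}\{t\in[-L,L]:\varphi_{-t}(y)\in D_j\}\le C\sqrt a .
\end{equation}
By Step 2, at most one $j$ contributes, so we may assume that $a$ is small. By Assumption~\ref{ass:main}(iii), $\vb$ has no zero in the compact set $\Omega\setminus\inte S_0$. Hence $|\vb|\ge c$ on $D_j$. For any $z$ and $|t|\le1/(4\Lambda)$, Gronwall's inequality gives $|\vb(\varphi_t(z))-\vb(z)|\le|\vb(z)|/2$, and so $|\varphi_t(z)-z|\ge|t||\vb(z)|/2$. Two visits to $D_j$ within a time window of length $1/(4\Lambda)$ are thus at most $C\sqrt a$ apart. A bounded number of windows covers $[-L,L]$, which proves \eqref{eq:occupation}.

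Average the reciprocal of \eqref{eq:cost} over $y\in\varphi_t(D_j)$, and use \eqref{eq:inside}, \eqref{eq:cellvol} and \eqref{eq:occupation}. This gives
\[
\sum_j\int_{\bar t_j}^L\frac{dt}{A_j(t)}\le\frac{Cr\sqrt a}{a^{(n+1)/2}}\int_\Omega\frac{dy}{a+r\,d(y)} .
\]
Split $\Omega$ into $\{d\le a/r\}$ and the dyadic layers above it. By \eqref{eq:layer}, each piece contributes at most $C/r$ to the last integral, and at most $C\log(2+1/a)$ pieces are nonempty. With \eqref{eq:length}, \eqref{eq:start} and the bound on the number of members, the class stores at most $Ca^{-n/2}\log(2+1/a)$ balls.

Each $a$ has at most $C\log(2+1/a)$ classes. Summing the two bounds over the powers of two $a>\theta/2$ proves (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

\begin{proof}
It suffices to treat small $\theta$. We first prove the bound for a convex body $Z$ and its power $\pi_Z\defeq\sup_p\eta_Z(\cdot,p)$, by the rolling ball argument of \cite{mcmullen1974,schutt1990}. After a translation, $B(0,2\varrho)\subseteq Z$ for some $\varrho>0$. The sets $Z_s\defeq\{x:\dist(x,Z\cpl)\ge s\}$ are convex, and $Z_{s+t}\supseteq(1-t/\varrho)Z_s$ for $s,t\in(0,\varrho)$.

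Let $o\in\partial Z_{s+t}$, and move a distance $t$ from $o$ toward a nearest point of $\partial Z$. The resulting point $x$ lies in $\partial Z_s$, its metric projection onto $Z_{s+t}$ is $o$, and $\pi_Z(x)\ge(s+t)^2-t^2\ge st$. The projection is $1$-Lipschitz, and surface area is monotone on convex bodies. Hence the part of $\partial Z_s$ where $\pi_Z\ge st$ has at least the fraction $(1-t/\varrho)^{n-1}$ of the area of $\partial Z_s$.

Take $t=\theta/s$ when this is below $\varrho$. It follows that the part of $\partial Z_s$ where $\pi_Z<\theta$ has area at most $C\min\{1,\theta/s\}$. Points of $Z_\varrho$ have power at least $\varrho^2\ge\theta$. Integration over $s\in(0,\varrho)$ by the coarea formula gives the bound for $Z$.

Now write $\Omega$ near a boundary point, taken as the origin, as $\{(\xi,z):z\ge\gamma(\xi)\}$ with $\gamma$ Lipschitz. At each nearby graph point $Y$, Lemma~\ref{lem:ext} provides a unit vector $\nu$ with
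\[
\nu\cdot(Y'-Y)\ge-|Y'-Y|^2/(2\rho)\qquad\forall Y'\in\Omega .
\]
Near $Y$, the set $\Omega$ contains an upward cone of fixed aperture, so the last component of $\nu$ is at least $c$. Taking $Y'$ on the graph shows that, for a fixed $C_0$, the function $\gamma(\xi)+C_0|\xi|^2$ has a supporting affine function at every point near $0$. It is therefore convex there.

Let $\psi(\xi,z)\defeq(\xi,z+\chi(\xi))$, where $\chi$ is smooth, compactly supported and equal to $C_0|\xi|^2$ near $0$. The intersection $Z$ of $\psi(\Omega)$ with a small closed ball about $0$ is a convex body of diameter at most one. Lemma~\ref{lem:calc}(c) for $\psi^{-1}$ gives $\pi(\psi^{-1}(x))\ge c\,\pi_Z(x)$ on $Z$. The bound thus holds on $\psi^{-1}(Z)$, which is a neighborhood of the origin in $\Omega$. Finitely many such neighborhoods cover $\partial\Omega$, and $\pi\ge d^2\ge c$ on the rest of $\Omega$.
\end{proof}

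\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{Step 1: Coordinates.} Let $y_0$ be the grazing point. The hyperplane through $y_0$ orthogonal to $\vb(y_0)$ meets $\partial\Omega$ transversally. Parametrize it near $y_0$ by a $C^2$ chart $\sigma(w,z)$, with $w\in\R^{n-2}$ and $\sigma(0,0)=y_0$, such that $\sigma(w,z)\in\Omega$ exactly when $z\ge0$. Then
\[
\Psi(s,w,z)\defeq\varphi_s(\sigma(w,z))
\]
is a $C^2$ diffeomorphism on a small cube $X\defeq[-b,b]^n$, with $\Psi(X)\subseteq U\setminus S_0$. Since $\vb$ is tangent to $\partial\Omega$, we have $\Psi(s,w,z)\in\Omega$ exactly when $z\ge0$. For $n=2$, the variable $w$ ranges over a single point of measure one.

\emph{Step 2: Inscribed balls are uniformly convex in these coordinates.} For a ball $B=B(o,R)\subseteq\Omega$ that meets $\Psi(X)$, let $Q(Y)\defeq|\Psi(Y)-o|^2-R^2$. We claim that, for $b$ small enough, there is $\omega>0$ such that all these balls satisfy
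\begin{equation}\label{eq:finsler}
D^2Q+\omega\,\nabla Q\,\nabla Q^\top\succeq\omega^{-1}I\quad\text{on }X .
\end{equation}
Otherwise, take a counterexample with $b=1/k$ and $\omega=k$ for every large $k$, and pass to a convergent subsequence. In the limit we get a ball $B(o,R)\subseteq\Omega$ containing $y_0$, possibly with $R=0$, and a unit vector $v$ with
\[
\nabla Q(0)\cdot v=0,\qquad D^2Q(0)[v,v]\le0 .
\]
With $e\defeq D\Psi(0)v\ne0$, we have
\[
D^2Q(0)[v,v]=2|e|^2+2(y_0-o)\cdot D^2\Psi(0)[v,v].
\]
If $R=0$, this is positive. If $R>0$, then $o=y_0+R\nu$, where $\nu$ is the inner unit normal. The condition $\nabla Q(0)\cdot v=0$ then says that $v$ has no $z$ component, so $t\mapsto\Psi(tv)$ is a curve in $\partial\Omega$. Hence $D^2Q(0)[v,v]\ge2(1-Rk_{\max})|e|^2>0$. Both cases are contradictions, so \eqref{eq:finsler} holds.

By \eqref{eq:finsler}, the function $F\defeq e^{\omega Q}-1$ satisfies $D^2F\succeq cI$ on $X$. So $X_B\defeq\{Y\in X:F(Y)\le0\}$, the part of $X$ mapped into $B$, is convex. It lies in $\{z\ge0\}$, and $|\nabla F|\le CR$ on it. Write $\xi=(s,w)$, and let
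\[
u_B(\xi)\defeq\min\{z:(\xi,z)\in X_B\}\ge0,
\]
with $u_B=\infty$ where this set is empty.

Take two points of the graph of $u_B$, above $\xi_1$ and $\xi_2$, and their convex combination with weights $\tau$ and $1-\tau$. At that point $F\le-c\tau(1-\tau)|\xi_1-\xi_2|^2$. The vertical segment from there down to the graph stays in $X_B$ and ends where $F=0$. Its length is therefore at least $c\tau(1-\tau)|\xi_1-\xi_2|^2/R$. Thus, if $R\le r$,
\begin{equation}\label{eq:strong}
u_B(\xi)-(c/r)|\xi|^2\ \text{ is convex.}
\end{equation}

\emph{Step 3: Invariance forces many balls on each flow line.} The balls of $\cR$ lie in $\Omega$. Let $u\defeq\min\{b,\min_Bu_B\}$, where $B$ ranges over those that meet $\Psi(X)$. The flow increases $s$ and preserves $(w,z)$. Invariance of $\cR$ therefore makes $u(s,w)$ nonincreasing in $s$.

Points with $0\le z<u(\xi)$ are mapped into $(\Omega\cap U)\setminus\cR$, so $\int u\,d\xi\le C\eps$. Since $u(s,w)\ge u(0,w)$ for $s\le0$, also $\int u(0,w)\,dw\le C\eps$. By Markov's inequality, there is $C_1$ such that
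\[
E\defeq\{w:u(0,w)\le C_1\eps\}
\]
has at least half the measure of $[-b,b]^{n-2}$. Choose $\eps_0<b/C_1$.

Fix $w\in E$. For each $s\in[0,b]$, some ball satisfies $u_B(s,w)=u(s,w)\le C_1\eps$. Such a ball comes within distance $C\eps$ of $\partial\Omega$, so \eqref{eq:strong} applies to it. Partition $[0,b]$ into measurable sets $I_B$, of measures $\ell_B$, according to the first ball that attains the minimum.

At almost every point of $I_B$ we have $\partial_su_B=\partial_su\le0$. By \eqref{eq:strong}, $\partial_su_B$ increases at rate at least $c/r$. Hence, at almost every $s\in I_B$,
\[
-\partial_su(s,w)\ge(c/r)\operatorname{meas}(I_B\cap[s,b]).
\]
Integrating and summing over $B$ gives
\[
\frac c{2r}\sum_B\ell_B^2\le\int_0^b-\partial_su\,ds\le u(0,w)\le C_1\eps .
\]
As $\sum_B\ell_B=b$, the Cauchy--Schwarz inequality shows that at least $c/(r\eps)$ balls have $\ell_B>0$.

\emph{Step 4: Each ball serves few flow lines.} By \eqref{eq:strong} at midpoints and $u_B\ge0$, the set $\{u_B\le C_1\eps\}$ has diameter at most $C\sqrt{r\eps}$. So each ball is counted in Step 3 only for a set of $w$ of measure at most $C(r\eps)^{(n-2)/2}$. Integration over $E$ gives
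\[
N\cdot C(r\eps)^{(n-2)/2}\ge c/(r\eps),
\]
which is the claim.
\end{proof}

\end{document}
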